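\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Asymptotically Optimal Failure-Tolerant Relay Placement for Planar Seafloor Optical Networks with Inverse-Square Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many optical relays are needed to bring the traffic of a planar sensor field to a sink when any $f$ relays may fail. The positions, the topology and the routing used after a failure are all free. Each relay has one time-shared transmitter, reception is unconstrained, and a link of length $d$ has rate $A/d^2$, which models power-limited links with negligible absorption. For a square of side $L$ with traffic density $q$ and access radius $r$, put $\Lambda=L^2\sqrt{q/A}$ and $n=L^2/r^2$. We assume $\Lambda\ge n\sqrt f$, so that coverage is not the dominant cost. We prove that the minimum number of relays is
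\[
\Bigl(\frac{\sqrt\pi}{8}+o(1)\Bigr)\,\Lambda\sqrt f\,\frac{\ln n}{\ln f}
\]
as $f\to\infty$ and $\ln n/\ln f\to\infty$. For all $f\ge1$ and $n>256$, we determine it within absolute constant factors. The asymptotic optimum is attained by nested, nearly isotropic meshes. Sharing the load among at most $2f$ copies of an unprotected network needs more relays by a factor of order at least $\ln f$.
\end{abstract}

\section{Introduction}

Cameras and laser scanners on the deep seafloor produce more data than acoustic modems can carry. Optical modems are fast enough, but their rate falls quickly with distance, so the data must pass through many anchored relays on its way to a cabled sink. Such relays are expensive, and one that breaks cannot be repaired quickly.

Inoue, Kodama and Kimura \cite{IKK} proposed this architecture, called a seafloor optical wireless network (SOWN), and found the placement that maximizes its throughput on a line. They also treated product grids with a fixed comb-shaped routing.

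\subsubsection*{Motivation}

The conclusion of \cite{IKK} leaves open the design of planar networks with flexible topology and with routing that copes with failures. The two issues are linked. Concentrating traffic on a few dense trunks saves relays, but it also creates places where a few failures do great damage. A designer can add spare relays, strengthen the trunks, or build loops. Choosing among these requires a lower bound that holds for every placement and every way of rerouting.

\subsubsection*{Contributions}

We prove such a bound, and a matching construction, when a link of length $d$ has rate $A/d^2$. This is the spherical-spreading channel of \cite{IKK} in the range where absorption and saturation are negligible. Each relay time-shares one transmitter, and reception is unconstrained.

Consider a square of side $L$ with traffic density $q$, in which a sensor can reach any node within distance $r$. Put $\Lambda=L^2\sqrt{q/A}$ and $n=L^2/r^2$. Let $N_f$ be the least number of relays that carries all the traffic after any $f$ of them fail. If $\Lambda\ge n\sqrt f$, then
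\begin{equation}\label{eq:law}
N_f=\Bigl(\frac{\sqrt\pi}{8}+o(1)\Bigr)\Lambda\sqrt f\,\frac{\ln n}{\ln f}
\qquad\text{as } f\to\infty,\ \ \frac{\ln n}{\ln f}\to\infty .
\end{equation}
Under the same load condition, we also find the order of $N_f$ for all $f\ge1$ and $n>256$. Each factor in (\ref{eq:law}) reflects a feature of the construction.
\begin{itemize}
\item The factor $\sqrt f$ comes from rerouting along a chain. If each survivor forwards only to the next one, an evenly spaced chain must be made $f+1$ times denser. If many upstream relays share the long hop across a gap, about $\sqrt f$ times suffices.
\item The factor $\ln n/\ln f$ comes from loops. One mesh protects regions whose diameters range over a factor of order $f$, so about $\ln n/(2\ln f)$ nested meshes protect all scales.
\item The constant comes from isoperimetry. Each mesh needs about $\frac{\sqrt\pi}{4}\Lambda\sqrt f$ relays when its directions are evenly spread, and the critical regions are discs.
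\end{itemize}

The main difficulty is the converse, because an arbitrary placement has no chains, directions or layers. We assign its relays to scales by a quota rule. We then use a contraction of the plane, obtained from optimal transport, to show that the relays of one scale do no better than relays arranged on lines.

\subsubsection*{Organization}

Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} defines the problem. Section \ref{sec:main} gives the main theorem, the construction and the converse. Section \ref{sec:eval} compares designs and treats other regions and channels. Section \ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\section{Related works}\label{sec:related}

The closest work is \cite{IKK}, from which we take the architecture, the channel and the throughput criterion. Relay placement for a single source has been studied on a line by Chattopadhyay et al.\ \cite{CSCK}, and with directional beams by Dogan et al.\ \cite{DEF}. These placement results do not involve failures.

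With a fixed communication range, relay placement becomes a connectivity problem. Efrat et al.\ \cite{EFMPS} give approximation algorithms for it, and Bredin et al.\ \cite{BDHR} do so for $k$-connectivity. Those models lack the tradeoff between hop length and rate. Li et al.\ \cite{LSLL} study capacity and delay scaling in ad hoc networks under random node failures.

Without failures, an inverse-square chain with load $m$ uses $\sqrt{m/A}$ relays per unit length. This is a concave network cost of the kind introduced by Gilbert \cite{Gil}. It is also the energy of optimal channel networks in hydrology, whose minimum on lattices was found up to a constant factor by Balister et al.\ \cite{Bal}. The logarithmic growth at exponent $1/2$ is known from that literature. Katifori et al.\ \cite{KSM} and Corson \cite{Cor} found numerically that damage or fluctuating loads produce loops in optimal resistor networks, as in leaf veins. Our theorem gives a related phenomenon an exact asymptotic form in a different model.

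Two ideas in the proofs come from elsewhere. Isotropic line patterns were used for network design by Aldous and Kendall \cite{AK}. Alberti, Cs\"ornyei and Preiss \cite{ACP} showed that a planar null set has, in a weak sense, only one tangent direction at each point. Lemma \ref{lem:flat} is a quantitative form of that phenomenon. We prove it because we need Lipschitz constant one.

\section{Model}\label{sec:model}

We write $|\cdot|$ for Euclidean norm, area or cardinality, and $B(x,a)$ for a closed disc. The letters $c,C$ denote positive absolute constants that may change between occurrences. The parameter $\eps>0$ is always below a suitably small absolute constant, with $1/\eps$ an integer. Constants $c_\eps,C_\eps$ depend only on $\eps$.

Traffic is generated at rate $q$ per unit area in $\Omega=[0,L]^2$. The sink is at $x_0\in\Omega$ and does not fail. Relays are placed at $x_1,\dots,x_N\in\RR^2$. As in \cite{IKK}, positions may coincide. A link of length $d$ has rate $R(d)$. Each relay has one steerable transmitter, which it may time-share among several receivers. Links do not interfere, and a node may receive any number of them.

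\begin{definition}
A placement is \emph{$f$-tolerant} if, for every set $F$ of at most $f$ relays, there exist
\begin{itemize}
\item[(i)] a measurable partition of $\Omega$ into cells $\mathcal C_i\subseteq B(x_i,r)$, indexed by the sink and the relays outside $F$, and
\item[(ii)] flows $m_{ij}\ge0$ from relays outside $F$ to nodes outside $F$,
\end{itemize}
such that every relay $i\notin F$ satisfies
\begin{equation}\label{eq:flow}
\sum_j m_{ij}=q|\mathcal C_i|+\sum_k m_{ki},
\qquad
\sum_j\frac{m_{ij}}{R(|x_i-x_j|)}\le1 .
\end{equation}
\end{definition}

The last sum is the utilization of transmitter $i$. For a single next hop, its bound is the link constraint of \cite{IKK}. We study the optimal value $N_f=N_f(q)$ of
\begin{equation}
\text{minimize } N\quad\text{s.t.}\quad (x_1,\dots,x_N)\text{ is $f$-tolerant}.\tag{U$_f$}
\end{equation}
It is nondecreasing in $f$ and $q$.

\begin{assumption}\label{ass}
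$R(d)=A/d^2$ for a constant $A>0$, with $R(0)=\infty$.
\end{assumption}

Assumption \ref{ass} is in force until Corollary \ref{cor:channel}. The lower bounds use only $R(d)\le A/d^2$.

\begin{remark}
A failed link can be avoided by treating its transmitter as failed. An $f$-tolerant placement therefore survives any mixture of at most $f$ relay and link failures.
\end{remark}

The problem depends on the dimensionless quantities
\[
\Lambda=L^2\sqrt{q/A},\qquad n=L^2/r^2 .
\]
In the proofs we measure length in units of $(A/q)^{1/4}$ and rate in units of $\sqrt{Aq}$. In these \emph{normalized units}, $A=q=1$, $\Lambda=L^2$ and $r^2=\Lambda/n$. All lemmas and Algorithm \ref{alg} use them.

\section{Asymptotically optimal placement method}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that $f\ge1$, $n>256$ and $\Lambda\ge n\sqrt f$.
\begin{itemize}
\item[(a)] There are absolute constants $c,C>0$ such that
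\[
c\,\Lambda\sqrt f\Bigl(1+\frac{\ln n}{\ln(2f)}\Bigr)\le N_f\le
C\,\Lambda\sqrt f\Bigl(1+\frac{\ln n}{\ln(2f)}\Bigr).
\]
\item[(b)] If $f\to\infty$ and $\ln n/\ln f\to\infty$, then (\ref{eq:law}) holds, uniformly in $\Lambda$ and in the position of the sink.
\end{itemize}
\end{theorem}

We begin with the construction. Its building block is a chain that works after any pattern of failures.

\begin{lemma}\label{lem:chain}
Divide a segment into equal steps of length at most $1/\lambda$, and put a relay at each interior division point. Suppose that $g\le f$ of these relays fail, and that $(f+1)/\eps$ working relays at the starting point are reserved for this segment. Then the segment can deliver any rate up to
\begin{equation}\label{eq:chain}
(1-\eps)\frac{\lambda^2}{g+4}
\end{equation}
to its other end, using hops of at most $(f+1)/\eps$ steps.
\end{lemma}

The proof is in Appendix \ref{app:chain}. Algorithm \ref{alg} assembles such chains into nested meshes. After a failure, a routing is found by one maximum-flow computation with the edge capacities (\ref{eq:chain}).

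\begin{algorithm}[t]
\caption{Nested-mesh placement. Here $C_1$ is a large absolute constant.}\label{alg}
\begin{algorithmic}[1]
\Require $L\ge r$, the sink $x_0$, $\eps$, and $f\ge2\eps^{-3}$.
\State Put $G=\eps^3f$, $J=\lfloor\ln(L/r)/\ln G\rfloor$ and $\rho=(1+C_1\eps)\sqrt{\pi f}/4$.
\State \emph{Meshes.} For $k=0,\dots,J$, put $s_k=rG^k$. For each of the $1/\eps$ directions $0,\eps\pi,2\eps\pi,\dots$, draw the chords of $\Omega$ cut by parallel lines with spacing $s_k$. Choose the offset of each family so that its total length is at most $L^2/s_k$. Give these chords density $\lambda_k=\eps\rho s_k$.
\State \emph{Access grid.} Draw the square grid on $\Omega$ with spacing $L/\lceil L/r\rceil$, and give it density $3r\sqrt{f+4}/\eps$.
\State \emph{Frame.} Draw $\partial\Omega$ and a shortest segment from $x_0$ to $\partial\Omega$, and give them density $2L\sqrt{f+4}$.
\State Take as vertices $x_0$, all endpoints of segments, and all common points of nonparallel segments. Split the segments at the vertices into edges, keeping overlapping edges distinct.
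\State Divide each edge of length $l$ and density $\lambda$ into $\lceil\lambda l\rceil$ equal steps. Put one relay at each interior division point, and $(1+1/\eps)(f+1)$ relays reserved for this edge at each end.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
If $f\ge2\eps^{-3}$ and $n\ge1$, then Algorithm \ref{alg} gives an $f$-tolerant placement with
\[
N\le(1+C\eps)\frac{\sqrt\pi}{8}\Lambda\sqrt f\,\frac{\ln n}{\ln(\eps^3f)}
+C_\eps\bigl(\Lambda\sqrt f+fn\bigr).
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. The converse uses two elementary facts. The first bounds the traffic across a cut.

\begin{lemma}\label{lem:cut}
Consider an $f$-tolerant placement, a continuous function $v:\RR^2\to\RR$ and a level $t\ge v(x_0)$. Let $Z\subseteq\Omega$ be measurable, with $v>t$ at all points within distance $r$ of $Z$. Put $\delta_i=\dist(x_i,\{v\le t\})$. Then every set $F$ of at most $f$ relays satisfies
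\[
|Z|\le\sum_{i\notin F:\ v(x_i)>t}\delta_i^{-2}.
\]
\end{lemma}
\begin{proof}
After $F$ fails, the traffic of $Z$ enters at relays in $\{v>t\}$ and must leave this set. By (\ref{eq:flow}), relay $i$ sends at most $\delta_i^{-2}$ out of it.
\end{proof}

The second, a form of F.~Riesz's rising sun lemma, selects the level.

\begin{lemma}\label{lem:sun}
Let $a_1\le\dots\le a_X$ be real numbers, $\lambda>0$ and $f\ge1$. For all $t$ outside a set of measure at most $X/\lambda$, the following holds. If the $f$ smallest values above $t$ are deleted (or all of them, if there are fewer), the remaining values above $t$ satisfy $\sum(a_i-t)^{-2}\le\lambda^2/f$.
\end{lemma}
\begin{proof}
Put $b_X=a_X$ and $b_i=\min(a_i,b_{i+1}-1/\lambda)$, and exclude the intervals $[b_i-1/\lambda,b_i]$. If $t$ is not excluded, downward induction shows that $a_i>t$ implies $b_i-1/\lambda>t$. Now $a_i\ge b_i$, and consecutive $b_i$ differ by at least $1/\lambda$. Hence the $j$th value above $t$ is at least $t+j/\lambda$. Finally, $\sum_{j>f}j^{-2}\le1/f$.
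\end{proof}

\begin{theorem}\label{thm:lower}
Let $f\ge1$ and $\Lambda\ge n\ge1$, and let the sink be anywhere in the plane. The number of relays that an $f$-tolerant placement has in $[0,L)^2$ is at least
\[
(1-C\eps)\frac{\sqrt\pi}{8}\Lambda\sqrt f\Bigl(\frac{\ln n}{\ln(\eps^{-21}f)}-6\Bigr).
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The load condition gives $fn\le\Lambda\sqrt f$. For (b), apply Theorems \ref{thm:upper} and \ref{thm:lower} with $\eps$ fixed, take the limit, and then let $\eps\to0$.

For (a), fix one admissible $\eps$. Theorem \ref{thm:upper} gives the upper bound for $f\ge\eps^{-6}$. For smaller $f$, use the placement built for $\eps^{-6}$ failures.

The lower bound follows from Theorem \ref{thm:lower} once we also show that $N_f\ge c\Lambda\sqrt f$. One of the four open discs of radius $L/4$ inscribed in the quadrants of $\Omega$ misses the sink. Let $v$ be the distance to its complement, and let $Z$ be the concentric disc of radius $L/16$. Since $r<L/16$, Lemma \ref{lem:cut} applies for all $t\in[0,L/8]$, and $\delta_i\ge v(x_i)-t$. Apply Lemma \ref{lem:sun} to the $N$ values $v(x_i)$ with $\lambda=16N/L$. Some $t\in[0,L/8]$ is not excluded, so $\pi L^2/256\le256N^2/(fL^2)$. Thus $N\ge cL^2\sqrt f$.
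\end{proof}

In terms of throughput, the objective of \cite{IKK}, the result reads as follows.

\begin{corollary}
Let $f\to\infty$, $\ln n/\ln f\to\infty$ and $N\ge fn\ln n/\ln f$. The supremum of the total traffic $qL^2$ over $f$-tolerant placements of $N$ relays is
\[
\Bigl(\frac{64}{\pi}+o(1)\Bigr)\frac{AN^2}{fL^2}\Bigl(\frac{\ln f}{\ln n}\Bigr)^2 .
\]
\end{corollary}
\begin{proof}
For fixed $0<\eta\le1/2$, apply Theorem \ref{thm:main}(b) at $\Lambda=(1\pm\eta)8N\ln f/(\sqrt{\pi f}\ln n)$. Both values exceed $n\sqrt f$. Then use monotonicity in $q$ and $qL^2=A\Lambda^2/L^2$.
\end{proof}

\section{Performance Evaluation and Extension}\label{sec:eval}

\subsection{Comparison with replication and with product grids}

The comparisons here are analytic and are made in the regime of Theorem \ref{thm:main}(b).

A standard protection scheme installs $f+g$ copies of an unprotected network, each sized for traffic $q/g$, where $1\le g\le f$. At least $g$ copies survive intact. Doubling every relay shows that $N_1\le2N_0$. Since $\Lambda/\sqrt g\ge n$, Theorem \ref{thm:main}(a) gives $N_0(q/g)\ge c\Lambda\ln n/\sqrt g$. The scheme therefore uses at least
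\[
c\,\frac{f+g}{\sqrt g}\,\Lambda\ln n\ \ge\ 2c\,\Lambda\sqrt f\ln n
\]
relays, however well the copied network is designed. This exceeds $N_f$ by a factor of order at least $\ln f$. For plain spares ($g=1$), the factor is of order at least $\sqrt f\ln f$.

Next consider the product grid of \cite{IKK}, with $N_{\rm L}$ columns and $N_{\rm H}$ rows spanning $\Omega$. Traffic goes to the nearest node, along its row, and down the first column to a corner sink. In a chain collecting a strip of width $w$, a link of length $h$ with length $z$ beyond it carries $w(z+h/2)$. In normalized units, feasibility and concavity give
\[
1\ge h\sqrt{w(z+h/2)}\ge\int_z^{z+h}\sqrt{wy}\,\dd y .
\]
So the chain has at least $\frac23\sqrt w\,L^{3/2}$ links. The first column has $w=L$, and some row has $w\ge L/N_{\rm H}$. Hence $N_{\rm H}\ge2\Lambda/3$ and $N_{\rm L}\ge2\Lambda/(3\sqrt{N_{\rm H}})$. The grid thus needs at least $(2\Lambda/3)^{3/2}$ nodes even without failures, whereas $N_f=\Lambda^{1+o(1)}$.

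\subsection{Extension to other regions, traffic profiles and channels}

\begin{corollary}
Fix a sink, a compact Jordan measurable region $\Omega$ of positive area, and a continuous positive function $p$ on $\RR^2$. Let the traffic density be $qp(x)$, and put
\[
\Lambda=\int_\Omega\sqrt{qp(x)/A}\,\dd x,\qquad n=|\Omega|/r^2 .
\]
If $\Lambda\ge n\sqrt f$, $f\to\infty$ and $\ln n/\ln f\to\infty$, then (\ref{eq:law}) holds.
\end{corollary}
\begin{proof}
Fix a square grid. Reducing the traffic preserves tolerance, so Theorem \ref{thm:lower} applies to each grid square inside $\Omega$, with the minimum of $p$ on that square. Its load hypothesis holds once $f$ is large. The resulting bounds count disjoint sets of relays and can be added.

For the upper bound, use a separate copy of Algorithm \ref{alg} on each square meeting $\Omega$, with the maximum of $p$. If the sink lies outside a square, the frame segment leading to it costs $O(\Lambda\sqrt f)$ relays, and the proof of Theorem \ref{thm:upper} is unchanged.

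On each square, the logarithm of the corresponding $n$ is $(1+o(1))\ln n$. Take the limit and then refine the grid. The two Riemann sums converge to the same integral.
\end{proof}

\begin{corollary}\label{cor:channel}
Replace Assumption \ref{ass} by the condition that $R$ is nonincreasing and
\begin{equation}\label{eq:channel}
\frac{Ae^{-Kd}}{(d_0+d)^2}\le R(d)\le\frac{A}{d^2}.
\end{equation}
All the lower bounds remain valid. Theorem \ref{thm:main}(b) remains valid if, in addition,
\begin{equation}\label{eq:regime}
K\sqrt{\frac{fA}{qr^2}}\to0,\qquad d_0\sqrt{\frac{fqL^2}{A}}\to0 .
\end{equation}
\end{corollary}
\begin{proof}
Lemma \ref{lem:cut} uses only the upper bound on $R$. The construction evaluates a hop of $j$ steps on an edge of density $\lambda$ at the length $j/\lambda$, which is at least its true length. Here $1\le j\le(f+1)/\eps$. In physical units, these lengths lie between $c_\eps\sqrt{A/(fqL^2)}$ and $C_\eps\sqrt{fA/(qr^2)}$. By (\ref{eq:regime}), eventually $R(d)\ge(1-\eps)A/d^2$ on any such range. Run Algorithm \ref{alg} with $(1-\eps)A$ in place of $A$.
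\end{proof}

With spherical spreading, both channels of \cite{IKK} satisfy (\ref{eq:channel}). The adaptive-symbol-rate channel has the form $R_1(d)=Ae^{-Kd}/(d_1+d)^2$. The Shannon channel has the form $W\ln(1+R_1/W)$. It lies between $R_1/(1+R_1/W)$ and $R_1$, so one may take $d_0=d_1+\sqrt{A/W}$.

Condition (\ref{eq:regime}) is a real restriction: hops must be short enough to avoid absorption and long enough to avoid saturation. The default numerical parameters of \cite{IKK} lie outside this regime.

\section{Conclusions}\label{sec:concl}

For inverse-square links and sufficiently heavy traffic, we found the order of the number of relays that a planar network needs to survive $f$ failures. We also found its leading constant when $f$ and $\ln n/\ln f$ are large. In that limit, nested meshes with shared hops across gaps are optimal among all placements and routings.

The leading constant for a fixed $f$ remains open. The error terms in our bounds decay slowly, so the limit should not be read as a numerical prediction for small $f$. We also do not determine the optimum under strong absorption, with a bounded number of receivers per node, or under independent random failures.

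\appendix

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}

Number the division points $0,\dots,M$, and let $F\subseteq\{1,\dots,M-1\}$ be the failed ones. We construct a random path from $0$ to $M$ and split the traffic according to its law.

Choose $\kappa\in[1,1/\eps]$ with probability density $\kappa^{-2}/(1-\eps)$. For an integer interval $I\subseteq[1,M]$, put
\[
e(I)=\kappa|F\cap I|-|I| .
\]
Call $x\ge1$ \emph{skipped} if $e([x,y])\ge0$ for some $y\ge x$. Every failed point is skipped, and $M$ is not. The path visits $0$ and then all the unskipped points in order.

Suppose that the path jumps from $x$ to $y^*+1$, where $y^*>x$. Since $y^*+1$ is not skipped, $e([y^*+1,y])<0$ for all $y>y^*$. We claim that $e([a,y^*])\ge0$ whenever $x<a\le y^*$. Indeed, $a$ is skipped, so $e([a,y])\ge0$ for some $y$. If $y\ge y^*$, remove the part beyond $y^*$. If $y<y^*$, append $[y+1,y^*]$ and use downward induction on $a$.

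It follows that $y^*$ attains the maximum in
\[
\Phi_x(\kappa)=\max_{x<y\le M}e([x+1,y]),
\]
and that $\Phi_x(\kappa)\ge0$. The function $\Phi_x$ is convex, nondecreasing and piecewise linear. Let $\gamma=|F\cap[x+1,y^*]|$. Then $1\le\gamma\le g$, and $\gamma=\Phi_x'(\kappa)$ except at finitely many $\kappa$. The number of steps in the jump is
\[
y^*-x+1\le\kappa\gamma+1\le\kappa(\gamma+1).
\]

If $x\ge1$, then $x$ is working and not skipped, which forces $\Phi_x(\kappa)<1$. Let $h_x$ be the number of steps in the hop leaving $x$, with $h_x=0$ if $x$ is not visited. Using $(\gamma+1)^2\le(g+3)\gamma$, we obtain
\[
\EE h_x^2\le1+\frac{g+3}{1-\eps}\int_{\{0\le\Phi_x<1\}}\Phi_x'(\kappa)\,\dd\kappa\le\frac{g+4}{1-\eps}.
\]
At total rate $m$, relay $x$ has utilization at most $m\,\EE h_x^2/\lambda^2$. This is at most one when $m$ does not exceed (\ref{eq:chain}).

At the starting point, $h_0\le\kappa(g+1)$, so $\EE h_0^2\le(g+1)^2/\eps$. The total utilization there is at most $(f+1)/\eps$, and the reserved relays share it equally. Every hop has at most $\kappa(g+1)\le(f+1)/\eps$ steps. \qed

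\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\paragraph{Number of relays.}
A family of chords with spacing $s_k$ and a uniformly random offset has mean total length $L^2/s_k$, so the required offsets exist. Each mesh then has at most $\rho L^2$ interior relays. The access grid and the frame have at most $C_\eps L^2\sqrt f$.

Since $G\ge2$, there are at most $C_\eps\sqrt n$ segments, and hence at most $C_\eps n$ edges. Their ends hold at most $C_\eps fn$ relays. The stated count follows from $J\le\ln n/(2\ln G)$.

\paragraph{Tolerance.}
Fix at most $f$ failures, of which $g_e$ are interior relays of edge $e$. Each end of $e$ keeps at least $(f+1)/\eps$ reserved relays. By Lemma \ref{lem:chain}, $e$ has capacity $(1-\eps)\lambda_e^2/(g_e+4)$ in either one of its two directions.

Different edges use different transmitters. Traffic arriving at a vertex is addressed directly to the sink, or to the relays there that will send it on. So any flow within these capacities can be realized, after cancelling opposite flows on each edge.

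Assign each point of $\Omega$ to a nearest lattice point of the access grid, which is within distance $r$. For a vertex set $U$, let $a(U)$ be the area assigned to it. By the max-flow min-cut theorem, it suffices to show that the edges leaving $U$ have capacity at least $a(U)$ whenever $x_0\notin U$. Splitting $U$ into components, we may assume that it induces a connected subgraph.

If $U$ contains a frame vertex, then a frame edge leaves $U$. Its capacity is at least $4(1-\eps)L^2\ge a(U)$. So assume that $U$ has no frame vertex.

Let $p$ be the mean width of the convex hull of $U$, so that its perimeter is $\pi p$. The $r$-neighborhood of the hull has perimeter $\pi p+2\pi r$. The isoperimetric inequality gives
\begin{equation}\label{eq:iso}
a(U)\le\pi(p/2+r)^2 .
\end{equation}

\emph{Case 1: $p<r/\eps$.} Then $a(U)\le\pi r^2/\eps^2$. If $a(U)>0$, a line of the access grid passes through a vertex of $U$ and ends on the frame. One of its edges leaves $U$, and has capacity at least $9(1-\eps)r^2/\eps^2\ge a(U)$.

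\emph{Case 2: $p\ge r/\eps$.} Choose $k$ with $s_k\le\eps p<Gs_k$. Since $\eps p\le L$, we have $0\le k\le J$. The width of $U$ is a Lipschitz function of the direction, with constant at most $\operatorname{diam}U\le\pi p/2$. Its sum over the normals to the $1/\eps$ mesh directions is therefore $(1+O(\eps))p/\eps$. Consequently, the number of chords of mesh $k$ whose lines strictly separate two points of $U$ is $(1+O(\eps))p/(\eps s_k)$.

Each such chord contains a vertex of $U$, because $U$ is connected and all crossings are vertices. Both ends of the chord lie on the frame, so at least two of its edges leave $U$. Select two on each chord. The number $M$ of selected edges satisfies
\[
M\lambda_k\ge(1-C\eps)\,2\rho p,\qquad M\le CG/\eps^2=C\eps f .
\]
By the Cauchy--Schwarz inequality, their total capacity is at least
\[
(1-\eps)\frac{(M\lambda_k)^2}{f+4M}\ge(1-C\eps)\frac{4\rho^2p^2}{f}
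=(1-C\eps)(1+C_1\eps)^2\frac{\pi p^2}{4}.
\]
Here $C$ does not depend on $C_1$. By (\ref{eq:iso}), $a(U)\le(1+2\eps)^2\pi p^2/4$. The cut condition therefore holds if $C_1$ is large enough. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first show that a set of small area can be flattened by a contraction close to the identity.

\begin{lemma}\label{lem:flat}
For every bounded measurable $E\subset\RR^2$, there is a $1$-Lipschitz map $T:\RR^2\to\RR^2$ such that
\begin{itemize}
\item[(i)] $|T(x)-x|\le\sqrt{|E|}$ for all $x$;
\item[(ii)] $DT$ is symmetric and positive semidefinite almost everywhere;
\item[(iii)] $\tr DT\le1$ almost everywhere on $E$.
\end{itemize}
\end{lemma}

\begin{proof}
We use two classical results.
\begin{itemize}
\item Let $\psi:\RR^2\to\RR$ be convex, and let $T_\psi(x)$ minimize $\psi(y)+|x-y|^2/2$. Then $y=T_\psi(x)$ if and only if $x-y\in\partial\psi(y)$. The map $T_\psi$ is the gradient of a convex function, and both $T_\psi$ and $\mathrm{id}-T_\psi$ are $1$-Lipschitz \cite{Mor}.
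\item Given a disc and a compactly supported probability measure $\mu$, there is a Lipschitz convex function on the disc whose gradient maps the uniform distribution to $\mu$. It is unique up to an additive constant \cite{Bre,McC}.
\end{itemize}

If $|E|=0$, take $T=\mathrm{id}$. Otherwise put $a=\sqrt{|E|}$ and $\mathbb D=B(0,a)$. Let $\mathcal K$ be the set of convex $a$-Lipschitz functions on $\RR^2$ that vanish at $0$. It is convex, and compact for locally uniform convergence. For $\psi\in\mathcal K$, we have $|T_\psi(x)-x|\le a$.

Let $\mu_\psi$ be the image under $T_\psi$ of the uniform distribution on $E$. Let $\chi_\psi$ be the convex function on $\mathbb D$ associated with $\mu_\psi$, normalized by $\min\chi_\psi=0$. Define
\[
(\Psi\psi)(y)=\max_{z\in\mathbb D}\bigl(y\cdot z-\chi_\psi(z)\bigr).
\]
Then $\Psi$ maps $\mathcal K$ into itself.

The map $\Psi$ is continuous. Indeed, if $\psi_j\to\psi$, then $T_{\psi_j}\to T_\psi$ pointwise. Hence $\mu_{\psi_j}\to\mu_\psi$ weakly, with supports in one compact set, and the $\chi_{\psi_j}$ are uniformly Lipschitz. Along any uniformly convergent subsequence, their gradients converge almost everywhere. By uniqueness, the limit is $\chi_\psi$.

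The Schauder--Tychonoff theorem now gives $\psi=\Psi\psi$. Put $T=T_\psi$. Properties (i) and (ii) hold, and the eigenvalues of $DT$ lie in $[0,1]$. It remains to prove that $\det DT=0$ almost everywhere on $E$.

Let $Z\subseteq E$ be a compact set on which $DT$ exists and is invertible. The fibers $T^{-1}(y)=y+\partial\psi(y)$ are convex, so the fiber through a point $x\in Z$ is $\{x\}$. Thus $\partial\psi(Tx)=\{x-Tx\}$.

By the fixed-point equation, $\nabla\chi_\psi(z)=y$ implies $z\in\partial\psi(y)$. So $\nabla\chi_\psi(z)\in T(Z)$ implies $z\in(\mathrm{id}-T)(Z)$. Therefore
\[
\frac{|Z|}{|E|}\le\mu_\psi(T(Z))\le\frac{|(\mathrm{id}-T)(Z)|}{|\mathbb D|}\le\frac{|Z|}{\pi|E|}.
\]
Hence $|Z|=0$, and inner regularity completes the proof.
\end{proof}

We now fix an $f$-tolerant placement and assign its relays to scales. Put
\[
G=\eps^{-21}f,\qquad J=\lfloor\ln(L/r)/\ln G\rfloor,\qquad s_k=LG^{k-J}\quad(0\le k\le J).
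\]
Then $G$ is an integer and $s_0\ge r\ge1$. The theorem is trivial if $J\le2$, so assume $J\ge3$.

At level $k$, partition $[0,L)^2$ into half-open squares of side $s_k$. Process the levels in increasing order. Each square of level $k$ has the quota $\lceil\eps^{-8}\sqrt f\,s_k^2\rceil$. If it contains at least that many unclassified relays, give \emph{class $k$} to exactly that many, chosen arbitrarily, and call the square \emph{full}. Otherwise give class $k$ to all of its unclassified relays. This rule has three consequences.
\begin{itemize}
\item A square of level $k$ contains at most $2\eps^{-8}\sqrt f\,s_k^2$ relays of class $k$.
\item If that square is not full, all its relays have class at most $k$.
\item Each relay of class $k\ge1$ lies in a full square of level $k-1$.
\end{itemize}
Call a square of level $k\ge2$ \emph{good} if it is not full, does not contain the sink, and has at most a fraction $\eps^7$ of its area in full squares of level $k-1$.

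\begin{lemma}\label{lem:good}
A good square of level $k$ contains at least $(1-C\eps)\frac{\sqrt{\pi f}}{4}s_k^2$ relays of class $k$.
\end{lemma}

\begin{proof}
Write $s=s_k$, $\sigma=s_{k-1}$ and $u=\eps s$. Then
\begin{equation}\label{eq:scales}
r\le\sigma=\eps^{20}u/f,\qquad\sigma\ge G^{k-1}.
\end{equation}
Call a relay in the square \emph{active} if it has class $k$, and \emph{passive} otherwise. Let $N_{\rm a}$ be the number of active relays. Each class has at most $2\eps^{-8}\sqrt f\,s^2$ relays in the square. To a passive relay $i$ of class $j<k$, attach the radius
\[
w_i=\frac{\eps^9\,2^{j-k}}{\sqrt f\,s_j}\le s_j .
\]
Since $\sum_{j<k}2^{k-j}s_j\le4\sigma$, we have
\begin{equation}\label{eq:passive}
\sum_{i\text{ passive}}\frac1{w_i}\le C\eps^{-17}fs^2\sigma .
\end{equation}

\smallskip\noindent\textbf{Step 1: a deformed disc with few relays near its boundary.}
Let $E$ be the union of the discs $B(x_i,\sigma/\eps)$ over the active relays. These relays lie in full squares of side $\sigma$, so
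\[
|E|\le\eps^7s^2(1+2/\eps)^2\le\eps^4s^2 .
\]
Take the map of Lemma \ref{lem:flat} and convolve it with a smooth radial probability kernel, rescaled to have support in $B(0,\sigma/\eps)$. The resulting map $T$ is $1$-Lipschitz and satisfies
\[
|T(x)-x|\le\eps u,\qquad|D^2T|\le C\eps/\sigma .
\]
At an active relay, $M_i=DT(x_i)$ is an average of the original derivative over a subset of $E$. It is therefore positive semidefinite with trace at most one. Diagonalizing it gives, for $e_\theta=(\cos\theta,\sin\theta)$,
\begin{equation}\label{eq:crofton}
\int_0^{2\pi}|M_ie_\theta|\,\dd\theta\le4\tr M_i\le4 .
\end{equation}

Choose $z$ uniformly in the concentric square of side $(1-4\eps)s$, and put
\[
S=\{x:|T(x)-z|<u\}.
\]
This open set lies in the good square. It contains the open disc of radius $(1-\eps)u$ about $z$. Define its \emph{collar} as $\{x\in S:\dist(x,S^c)\le\sigma\}$.

Write $T(x_i)-z=\tau e_\theta$. If $x_i$ is in the collar, then $u-\sigma\le\tau<u$. This confines $z$ to a set of area at most $2\pi u\sigma$.

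For an active relay we can improve this. Take $y\in S^c$ with $|y-x_i|\le\sigma$, and put $\xi=T(y)-T(x_i)$. Then $|\xi|\le\sigma$ and $\xi=M_i(y-x_i)+O(\eps\sigma)$. Hence
\[
u\le|\tau e_\theta+\xi|\le\tau+e_\theta\cdot\xi+\frac{|\xi|^2}{2\tau}
\le\tau+\sigma\bigl(|M_ie_\theta|+C\eps\bigr).
\]
By polar coordinates and (\ref{eq:crofton}), this confines $z$ to a set of area at most $(4+C\eps)u\sigma$.

Let $X$ be the number of active relays in the collar. Let $Y$ be the sum of $1/w_i$ over the passive relays in the collar. Using (\ref{eq:scales}) and (\ref{eq:passive}),
\[
\EE X\le(4+C\eps)\frac{N_{\rm a}u\sigma}{s^2},\qquad
\EE Y\le C\eps^{-17}fu\sigma^2=C\eps^3u^2\sigma .
\]
By Markov's inequality, the events $X>(1+2\eps)\EE X$ and $Y>\EE Y/\eps$ have total probability at most $(1+2\eps)^{-1}+\eps<1$. We can therefore fix $z$ such that
\begin{equation}\label{eq:XY}
X\le(4+C\eps)\frac{N_{\rm a}u\sigma}{s^2},\qquad Y\le C\eps^2u^2\sigma .
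\end{equation}

\smallskip\noindent\textbf{Step 2: a depth function that is flat near passive relays.}
Define
\[
v(x)=\min\bigl\{\dist(x,D_1)+\dist(D_1,D_2)+\dots+\dist(D_p,S^c)\bigr\},
\]
where the minimum is over sequences of distinct discs $B(x_i,w_i)$ about passive relays. The empty sequence gives $\dist(x,S^c)$. Allowing repeated discs would not change the minimum. The function $v$ is $1$-Lipschitz, vanishes on $S^c$, and is constant on each of these discs.

We claim that, for an absolute constant $C_0$,
\begin{equation}\label{eq:depth}
\dist(x,S^c)\ge\sigma\ \Longrightarrow\ v(x)\ge(1-C_0\eps)\sigma .
\end{equation}
Take a minimizing sequence. Join the shortest segments between its consecutive members by one chord in each disc. This gives a polygonal path from $x$ to $S^c$, of some length $l\ge\sigma$.

For $j<k$ we have $l\ge s_j$, so the path comes within distance $s_j$ of at most $Cl/s_j$ squares of level $j$. Its chords in discs of class $j$ thus have total length at most
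\[
\frac{Cl}{s_j}\cdot\eps^{-8}\sqrt f\,s_j^2\cdot\frac{\eps^92^{j-k}}{\sqrt f\,s_j}=C\eps2^{j-k}l .
\]
Summing over $j<k$ gives $v(x)\ge(1-C_0\eps)l$, which proves (\ref{eq:depth}).

\smallskip\noindent\textbf{Step 3: the cut and the failures.}
Consider the levels $0\le t\le(1-(C_0+1)\eps)\sigma$, and let $Z=B(z,(1-4\eps)u)$. Points within distance $r$ of $Z$ are at distance at least $\sigma$ from $S^c$. Also $v(x_0)=0$. By (\ref{eq:depth}), Lemma \ref{lem:cut} applies at all these levels. The relays with $v>t$ lie in $S$, and we divide them into three groups.

\emph{Active relays in the collar.} Take any $\lambda>X/((1-(C_0+2)\eps)\sigma)$, and apply Lemma \ref{lem:sun} to their values $v(x_i)$. The levels that are not excluded have measure at least $\eps\sigma$. At each such level, $\delta_i\ge v(x_i)-t$. So after at most $f$ failures, this group contributes at most $\lambda^2/f$.

\emph{Passive relays in the collar.} Since $v$ is $1$-Lipschitz and constant on $B(x_i,w_i)$, we have $\delta_i\ge w_i+v(x_i)-t$ whenever $t<v(x_i)$. The integral of $\delta_i^{-2}$ over these levels is at most $1/w_i$. Hence there is a level, not excluded above, at which this group contributes at most $Y/(\eps\sigma)\le C\eps u^2$. Fix that level.

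\emph{Relays outside the collar.} These have $\delta_i\ge\eps\sigma$ by (\ref{eq:depth}). They belong to at most $k+1$ classes, so they contribute at most
\[
\frac{2(k+1)\eps^{-8}\sqrt f\,s^2}{\eps^2\sigma^2}
\le\frac{2(k+1)\eps^{-12}\sqrt f}{G^{2(k-1)}}\,u^2\le\eps u^2 .
\]
Here we used (\ref{eq:scales}) and $k\ge2$.

Lemma \ref{lem:cut} now gives
\[
\pi(1-4\eps)^2u^2\le\lambda^2/f+C\eps u^2 .
\]
Letting $\lambda$ decrease to its lower limit, we get $X\ge(1-C\eps)\sqrt{\pi f}\,u\sigma$. Comparison with (\ref{eq:XY}) proves the lemma.
\end{proof}

To finish, write the number of relays of class $k$ as $\beta_k\sqrt f\,L^2$. Full squares of level $k$ cover at most a fraction $\eps^8\beta_k$ of $\Omega$.

Let $2\le k\le J-1$, and suppose that $\beta_{k-1}<1$ and $\beta_k<1$. Among the squares of level $k$, at most a fraction $\eps^8$ are full, and at most a fraction $G^{-2}$ contain the sink. By Markov's inequality, at most a fraction $\eps$ violate the third condition for being good. Lemma \ref{lem:good} then gives
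\[
\beta_k\ge\beta:=(1-C\eps)\sqrt\pi/4 .
\]

Thus every $k\in\{2,\dots,J-1\}$ with $\beta_k<\beta$ is preceded by an index with $\beta_{k-1}\ge1>2\beta$. These pairs of indices are disjoint, so $\sum_k\beta_k\ge(J-2)\beta$. Since $J>\ln n/(2\ln G)-1$, the number of relays in $[0,L)^2$ is at least
\[
(1-C\eps)\frac{\sqrt\pi}{8}L^2\sqrt f\Bigl(\frac{\ln n}{\ln G}-6\Bigr),
\]
as claimed. \qed

\end{document}
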